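\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.4cm,bottom=2cm,left=2.4cm,right=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\zer}{zer}

\begin{document}

\title{A short convergence proof for the inexact inertial Krasnoselskii-Mann algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
Cui, Yang, Tang and Zhu proved weak convergence of the inexact inertial Krasnoselskii-Mann algorithm under two sets of conditions, with a separate argument for each. We derive both theorems from one descent inequality for an energy that is nonnegative by definition. The proof is self-contained and does not use the Alvarez-Attouch lemma on second-order recurrences. It needs neither boundedness of the iterates nor monotonicity of the parameters. We also recover the nonasymptotic rate and the convergence of the associated proximal point and forward-backward algorithms.

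\textbf{Key words}: Nonexpansive operator; Krasnoselskii-Mann iteration; inertia; summable errors; Lyapunov function.

\textbf{AMS Subject Classification}: 47H09; 47H05; 47J26; 90C25.

\section{Introduction}

Let $T$ be a nonexpansive operator on a real Hilbert space $H$, and suppose that the set $\Fix(T)=\{x\in H: Tx=x\}$ is nonempty. The Krasnoselskii-Mann (KM) iteration $z^{k+1}=z^k+\lambda_k(Tz^k-z^k)$ approximates a point of this set, and it underlies many splitting methods in convex optimization.

Following the inertial proximal method of Alvarez and Attouch \cite{AA}, Maing\'e \cite{Mainge} added an extrapolation step to the KM iteration and proved convergence under a summability condition on the iterates. Bo\c{t} et al.\ \cite{BCH} replaced that condition by restrictions on the parameters. Cui et al.\ \cite{Cui} allowed an error $e^k$ in the evaluation of $T$. Starting from $z^{-1},z^0\in H$, their algorithm is
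\begin{equation}\label{alg}
\left\{
\begin{aligned}
\mu^{k}&=z^{k}+\alpha_{k}(z^{k}-z^{k-1}),\\
z^{k+1}&=\mu^{k}+\lambda_{k}(T\mu^{k}+e^{k}-\mu^{k}).
\end{aligned}
\right.
\end{equation}
They assume that $\{z^k\}$ is bounded and that
\begin{equation}\label{standing}
0\le\alpha_k\le\alpha<1,\qquad 0\le\lambda\le\lambda_k\le\theta,\quad \theta\in(0,1),\qquad
\sum_{k=0}^{\infty}\lambda_k\|e^k\|<+\infty .
\end{equation}
Their Theorems 3.1 and 3.2 add, respectively, the following conditions.

\smallskip
\noindent (I) $\sum_{k}\alpha_k\|z^{k+1}-z^k\|^2<+\infty$ and $\lambda>0$ (see Remark \ref{rem-zero} about $\lambda=0$).

\smallskip
\noindent (II) $\{\alpha_k\}$ and $\{\lambda_k\}$ are nondecreasing, $\alpha_0=0$, $\lambda>0$, and for some $\sigma,\delta>0$,
\begin{equation}\label{BCH}
\delta>\frac{\alpha[\alpha(1+\alpha)+\sigma]}{1-\alpha^2},\qquad
\theta=\frac{\delta-\alpha[\alpha(1+\alpha)+\alpha\delta+\sigma]}{\delta[1+\alpha(1+\alpha)+\alpha\delta+\sigma]}.
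\end{equation}
Both theorems conclude that $\|z^k-z^*\|$ converges for each $z^*\in\Fix(T)$, that $T\mu^k-\mu^k\to0$, and that $\{z^k\}$ converges weakly to a fixed point. The second also gives $\sum_k\|z^{k+1}-z^k\|^2<+\infty$.

A result of the first type, with errors, is also contained in the framework of Combettes and Glaudin \cite{CG}. Results of the second type have since been simplified. For the exact iteration, Dong \cite{Dong} and Maul\'en et al.\ \cite{MFP} replaced (\ref{BCH}) by more transparent conditions, and the proof in \cite{MFP} is the simplest earlier one that we know. Cortild and Peypouquet \cite{CP} extended that analysis to perturbed iterations and removed the boundedness assumption. In \cite{MFP,CP} the inertial parameters of (\ref{alg}) are still nondecreasing. For related algorithms, general inertial parameters are treated by Attouch and Cabot \cite{AC} through an auxiliary sequence of weights, and decreasing ones by Maul\'en et al.\ \cite{MRV}.

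The proofs of the second type in \cite{BCH,Cui,MFP} have three stages. First, the monotonicity of $\{\alpha_k\}$ is used to show that an energy decreases, up to errors. Second, since this energy contains a negative term, another argument bounds it from below. Third, the convergence of $\|z^k-z^*\|$ is obtained from a lemma of \cite{AA} on second-order recurrences, which is proved by taking the positive part of $\|z^k-z^*\|^2-\|z^{k-1}-z^*\|^2$.

Our aim is to replace these stages by one. We add a multiple of $\|z^k-z^{k-1}\|^2$ to this difference \emph{before} taking the positive part. This gives a nonnegative energy whose descent inequality covers both theorems, whatever the order of the parameters. The energy also dominates a multiple of $\|z^k-z^*\|^2$, so it absorbs the errors without an a priori bound on the iterates.

Section 2 contains two classical facts. In Section 3 we prove the convergence theorem, check that it includes (I) and (II), and derive the rate. Section 4 treats monotone inclusions, and Section 5 concludes.

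\section{Preliminaries}

We write $[t]_+=\max\{t,0\}$ and denote the identity by $I$. An operator $T:H\to H$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in H$. Expanding the squares shows that
\begin{equation}\label{id}
\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2,\qquad x,y\in H,\ t\in\mathbb R .
\end{equation}
The next lemma combines Browder's demiclosedness principle with Opial's argument \cite{Opial,BC}. We include its standard proof.

\begin{lemma}\label{opial}
Let $T:H\to H$ be nonexpansive with $\Fix(T)\ne\varnothing$. If $Tx^k-x^k\to0$ and $\|x^k-p\|$ converges for every $p\in\Fix(T)$, then $\{x^k\}$ converges weakly to a point of $\Fix(T)$.
\end{lemma}

\begin{proof}
The sequence is bounded. Let $x$ be the weak limit of a subsequence. Since $\|x^k-Tx\|\le\|x^k-Tx^k\|+\|x^k-x\|$, we have
\[
\|x-Tx\|^2+2\langle x^k-x,x-Tx\rangle=\|x^k-Tx\|^2-\|x^k-x\|^2\le o(1),
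\]
and the limit along the subsequence gives $Tx=x$. If $y$ is another such weak limit, then $2\langle x^k,x-y\rangle=\|x^k-y\|^2-\|x^k-x\|^2+\|x\|^2-\|y\|^2$ converges. Hence $\langle x,x-y\rangle=\langle y,x-y\rangle$, and $x=y$.
\end{proof}

\section{The inexact inertial Krasnoselskii-Mann algorithm}

In this section $T:H\to H$ is nonexpansive, $\Fix(T)\neq\varnothing$, and $\{z^k\}$, $\{\mu^k\}$ are given by (\ref{alg}). We put
\[
d^k=z^k-z^{k-1},\qquad \rho_k=\alpha_k(1+\alpha_k),\qquad \nu=\frac{1-\theta}{\theta},\qquad \gamma=(1-\alpha)^2\nu .
\]

\begin{theorem}\label{main}
Assume (\ref{standing}) and one of the conditions
\[
\mathrm{(A)}\quad \sum_{k=0}^{\infty}\alpha_k\|d^k\|^2<+\infty,\qquad\qquad
\mathrm{(B)}\quad \alpha(1+\alpha)<\gamma .
\]
Then:

\noindent\emph{(i)} $\sum_k\|d^k\|^2<+\infty$, and $\{z^k\}$ is bounded.

\noindent\emph{(ii)} $\|z^k-z^*\|$ converges for every $z^*\in\Fix(T)$.

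\noindent\emph{(iii)} If $\lambda>0$, then $\sum_k\|T\mu^k-\mu^k\|^2<+\infty$ and $\{z^k\}$ has a weak limit in $\Fix(T)$.
\end{theorem}

\begin{proof}
Fix $z^*\in\Fix(T)$, let $\psi_k=\|z^k-z^*\|^2$, and define for $k\ge0$
\[
s_k=\psi_k-\psi_{k-1}+(1-\alpha)\nu\|d^k\|^2,\qquad V_k=(1-\alpha)\psi_{k-1}+[s_k]_+ .
\]
Write $z^{k+1}=(1-\theta)\mu^k+\theta y^k$ with $y^k=\mu^k+\frac{\lambda_k}{\theta}(T\mu^k+e^k-\mu^k)$. Since $\lambda_k/\theta\in[0,1]$ and $T$ is nonexpansive, $\|y^k-z^*\|\le\|\mu^k-z^*\|+\eta_k$, where $\eta_k=\lambda_k\|e^k\|/\theta$. Let $\varepsilon_k=2\eta_k\|\mu^k-z^*\|+\eta_k^2$. By (\ref{id}), with $t=\theta$ and then with $t=-\alpha_k$,
\begin{equation}\label{position}
\psi_{k+1}+\nu\|z^{k+1}-\mu^k\|^2\le\|\mu^k-z^*\|^2+\varepsilon_k
=\psi_k+\alpha_k(\psi_k-\psi_{k-1})+\rho_k\|d^k\|^2+\varepsilon_k .
\end{equation}
Since $d^{k+1}=\alpha_kd^k+(1-\alpha_k)\frac{z^{k+1}-\mu^k}{1-\alpha_k}$, the convexity of $\|\cdot\|^2$ gives
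\begin{equation}\label{velocity}
\|d^{k+1}\|^2\le\alpha_k\|d^k\|^2+\frac{1}{1-\alpha}\|z^{k+1}-\mu^k\|^2 .
\end{equation}
Adding $(1-\alpha)\nu$ times (\ref{velocity}) to (\ref{position}), we get $s_{k+1}\le\alpha_ks_k+\rho_k\|d^k\|^2+\varepsilon_k$. Hence
\begin{equation}\label{plus}
[s_{k+1}]_+\le\alpha[s_k]_++\rho_k\|d^k\|^2+\varepsilon_k .
\end{equation}
The inequality $s_k\le[s_k]_+$, multiplied by $1-\alpha$, reads
\begin{equation}\label{trivial}
(1-\alpha)\psi_k+\gamma\|d^k\|^2\le V_k-\alpha[s_k]_+ .
\end{equation}
The sum of (\ref{plus}) and (\ref{trivial}) is the descent inequality
\begin{equation}\label{descent}
V_{k+1}+(\gamma-\rho_k)\|d^k\|^2\le V_k+\varepsilon_k .
\end{equation}

(i) Under (A), let $\tau=\gamma$ and $b_k=\rho_k\|d^k\|^2$. Under (B), let $\tau=\gamma-\alpha(1+\alpha)$ and $b_k=0$. In both cases $\tau>0$ and $\sum_kb_k<+\infty$, and (\ref{descent}) gives $W_{k+1}^2\le W_k^2+\varepsilon_k$ for
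\[
W_k=\Big(V_k+\tau\sum_{0\le j<k}\|d^j\|^2+\sum_{j\ge k}b_j\Big)^{1/2}.
\]
By the definition of $V_k$ and by (\ref{trivial}), both $\psi_{k-1}$ and $\psi_k$ are at most $W_k^2/(1-\alpha)$. Thus $\|\mu^k-z^*\|\le2\sqrt{\psi_k}+\sqrt{\psi_{k-1}}\le CW_k$ with $C=3/\sqrt{1-\alpha}$. It follows that $W_k^2+\varepsilon_k\le(W_k+C\eta_k)^2$, so
\[
W_{k+1}\le W_k+C\eta_k .
\]
Therefore $W_k+C\sum_{j\ge k}\eta_j$ is finite, nonnegative and nonincreasing, and $W_k$ converges. Consequently $\sum_k\|d^k\|^2<+\infty$, $\{\psi_k\}$ is bounded, and $V_k$ converges.

(ii) As $\{z^k\}$ is bounded and $d^k\to0$, we have $s_k\to0$. So $(1-\alpha)\psi_{k-1}=V_k-[s_k]_+$ converges.

(iii) By (\ref{alg}), $\lambda\|T\mu^k-\mu^k\|\le\|d^{k+1}\|+\|d^k\|+\lambda_k\|e^k\|$, and the right side is square summable. Since $\mu^k-z^k=\alpha_kd^k\to0$, part (ii) shows that Lemma \ref{opial} applies to $\{\mu^k\}$, and $\{z^k\}$ has the same weak limit.
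\end{proof}

\begin{remark}
The estimates (\ref{position}) and (\ref{velocity}) are standard. Their combination is a version of \cite[Lemma 2]{MFP} with errors and a constant weight on $\|d^k\|^2$. An error term of the form $\varepsilon_k$ appears in \cite{CG}, the use of positive parts comes from \cite{AA}, and the end of (i) is the usual quasi-Fej\'er argument. What we add is the energy
\[
V_k=\max\big\{\psi_k-\alpha\psi_{k-1}+(1-\alpha)\nu\|d^k\|^2,\ (1-\alpha)\psi_{k-1}\big\}.
\]
The first entry has the form used in \cite{AA,BCH,Cui,MFP}, but with constant coefficients. Taking the maximum with the second entry makes it nonnegative and yields (\ref{descent}) for arbitrary $\alpha_k\in[0,\alpha]$. Condition (B) is equivalent to $\theta(1-\alpha+2\alpha^2)<(1-\alpha)^2$, which is the range obtained for constant parameters in \cite{MFP,CP}.
\end{remark}

\begin{remark}\label{rem-zero}
Theorem 3.1 of \cite{Cui} is printed with $\lambda\ge0$. This must be read as $\lambda>0$: if $T=0$, $\alpha_k=\lambda_k=0$ and $z^0\ne0$, the iterates stay at a point that is not fixed. For $\lambda=0$, the argument in \cite{Cui} still shows that $\|z^k-z^*\|$ converges under (A), and so does Theorem \ref{main}(ii).
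\end{remark}

We now compare the hypotheses. Condition (A) is Maing\'e's, and it is the one actually used in the proof of \cite[Theorem 3.1]{Cui}. The stated condition (I) has $d^{k+1}$ in place of $d^k$, and the passage from (I) to (A) is not justified there. It is immediate if $\alpha_{k+1}=O(\alpha_k)$, for instance if $\{\alpha_k\}$ is monotone. Part (ii) below supplies this missing step for arbitrary $\{\alpha_k\}$. It is needed only to match the printed index.

\begin{proposition}\label{compare}
Assume (\ref{standing}).

\noindent\emph{(i)} Condition \emph{(II)} implies \emph{(B)}.

\noindent\emph{(ii)} If $\{z^k\}$ is bounded, condition \emph{(I)} implies \emph{(A)}.

\noindent Hence Theorem \ref{main} contains Theorems 3.1 and 3.2 of \cite{Cui}.
\end{proposition}

\begin{proof}
(i) Let $\xi=\alpha(1+\alpha)+\alpha\delta+\sigma$ and $t=\alpha+\delta\theta>0$. The formula for $\theta$ in (\ref{BCH}) says that $t\xi=\delta(1-\theta)=\nu(t-\alpha)$. Since $t+1/t\ge2$,
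\[
\alpha(1+\alpha)<\xi-\alpha\delta(1-\theta)=\nu(t-\alpha)(1/t-\alpha)=\nu\big(1+\alpha^2-\alpha(t+1/t)\big)\le\gamma .
\]

(ii) Let $a_k=\|d^k\|$ and $A_n=1+\sum_{k=0}^n\alpha_ka_k^2$. Note that $\{a_k\}$ is bounded and $\sum_k\|e^k\|<+\infty$. By (\ref{alg}), the residual $R^k=Tz^k-z^k$ satisfies
\[
R^k=d^{k+1}/\lambda_k+q^k,\qquad q^k=Tz^k-T\mu^k-(1/\lambda_k-1)\alpha_kd^k-e^k .
\]
As $\|Tz^k-T\mu^k\|\le\alpha_ka_k$, we have $\|q^k\|\le\alpha_ka_k/\lambda+\|e^k\|$ and $\langle q^k,d^k\rangle\le\alpha a_k^2+\|e^k\|a_k$. By (I) and the Cauchy-Schwarz inequality,
\begin{equation}\label{cs}
\sum_{k=0}^n\alpha_ka_ka_{k+1}=O(A_n^{1/2}),\qquad\text{and so}\qquad
\sum_{k=0}^n\|q^k\|a_{k+1}=O(A_n^{1/2}).
\end{equation}
Let $g^k=R^{k+1}-R^k$. Nonexpansiveness gives $\|g^k+d^{k+1}\|\le a_{k+1}$, whence $2\langle g^k,d^{k+1}\rangle\le-\|g^k\|^2$ and $\|g^k\|\le2a_{k+1}$. Therefore
\[
\|R^{k+1}\|^2-\|R^k\|^2=\|g^k\|^2+2\langle g^k,d^{k+1}/\lambda_k+q^k\rangle\le-\nu\|g^k\|^2+4\|q^k\|a_{k+1},
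\]
and summation yields $\sum_{k=0}^n\|g^k\|^2=O(A_n^{1/2})$. For $k\ge1$, take the inner product of $d^k$ with the identity $d^k/\lambda_{k-1}=d^{k+1}/\lambda_k+q^k-q^{k-1}-g^{k-1}$. Since $\lambda_{k-1}<1$, we obtain
\[
(1-\alpha)a_k^2\le a_ka_{k+1}/\lambda+\big(\|e^k\|+\|q^{k-1}\|+\|g^{k-1}\|\big)a_k .
\]
Multiply by $\alpha_k$ and sum over $1\le k\le n$. The term with $g^{k-1}$ contributes $O(A_n^{3/4})$ by the Cauchy-Schwarz inequality. The others contribute $O(A_n^{1/2})$, by (\ref{cs}) and the summability of the errors. Thus $A_n=O(A_n^{3/4})$, so $\{A_n\}$ is bounded.
\end{proof}

The rate in \cite[Theorem 3.3]{Cui} follows with the same constant, by the telescoping argument used there. The square on $\|z^1-z^*\|$ is missing from that statement but appears in its proof.

\begin{theorem}\label{rate}
Under the assumptions of Theorem \ref{main}, with $\lambda>0$, for all $z^*\in\Fix(T)$ and $k\ge1$,
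\[
\min_{1\le i\le k}\|T\mu^i-\mu^i\|^2\le\frac{\|z^1-z^*\|^2+\Delta}{k\lambda(1-\theta)} .
\]
Here $\Delta=\sum_{i\ge1}\Delta_i<+\infty$ and $\Delta_i=\alpha[\psi_i-\psi_{i-1}]_++\rho_i\|d^i\|^2+2\lambda_i\|e^i\|\,\|z^{i+1}-z^*\|$.
\end{theorem}

\begin{proof}
Summing (\ref{plus}) gives $(1-\alpha)\sum_{i=0}^n[s_i]_+\le[s_0]_++\sum_{i\ge0}(\rho_i\|d^i\|^2+\varepsilon_i)$, which is finite by Theorem \ref{main}(i). Since $\psi_i-\psi_{i-1}\le s_i$, it follows that $\Delta<+\infty$. Applying (\ref{id}) to $z^{i+1}-\lambda_ie^i=(1-\lambda_i)\mu^i+\lambda_iT\mu^i$, we get
\[
\psi_{i+1}-2\lambda_i\|e^i\|\,\|z^{i+1}-z^*\|\le\|z^{i+1}-\lambda_ie^i-z^*\|^2
\le\|\mu^i-z^*\|^2-\lambda(1-\theta)\|T\mu^i-\mu^i\|^2 .
\]
By the equality in (\ref{position}), $\lambda(1-\theta)\|T\mu^i-\mu^i\|^2\le\psi_i-\psi_{i+1}+\Delta_i$. Now sum over $1\le i\le k$.
\end{proof}

\section{Applications}

Let $A:H\to2^H$ be maximally monotone, and let $B:H\to H$ satisfy $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y\in H$ and some $\beta>0$. Suppose that $\zer(A+B)=\{x:0\in Ax+Bx\}$ is nonempty. For $r\in(0,2\beta)$ and $J_{rA}=(I+rA)^{-1}$, the inexact inertial forward-backward algorithm of \cite{Cui} is
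\begin{equation}\label{fb}
\left\{
\begin{aligned}
\mu^{k}&=z^{k}+\alpha_{k}(z^{k}-z^{k-1}),\\
z^{k+1}&=\mu^{k}+\lambda_{k}\big(J_{rA}(\mu^k-r(B\mu^k+e^{1,k}))+e^{2,k}-\mu^{k}\big).
\end{aligned}
\right.
\end{equation}
For $B=0$ and $e^{1,k}=0$ it is the inexact inertial proximal point algorithm, and any $r>0$ is allowed. Let $\kappa=2\beta/(4\beta-r)$, or $\kappa=1/2$ when $B=0$. By \cite[Propositions 23.8 and 26.1]{BC}, $J_{rA}$ is nonexpansive, and $J_{rA}(I-rB)=(1-\kappa)I+\kappa N$ for a nonexpansive operator $N$ with $\Fix(N)=\zer(A+B)$.

\begin{corollary}
Let $0\le\alpha_k\le\alpha<1$, $0<\lambda\le\kappa\lambda_k\le\theta<1$ and $\sum_k(\|e^{1,k}\|+\|e^{2,k}\|)<+\infty$. If \emph{(A)} or \emph{(B)} holds, then the sequence $\{z^k\}$ in (\ref{fb}) satisfies $\sum_k\|z^{k+1}-z^k\|^2<+\infty$ and has a weak limit in $\zer(A+B)$.
\end{corollary}

\begin{proof}
As in \cite{Cui}, (\ref{fb}) is (\ref{alg}) for the operator $N$, with relaxation parameters $\kappa\lambda_k$ and errors of norm at most $(r\|e^{1,k}\|+\|e^{2,k}\|)/\kappa$. Apply Theorem \ref{main}.
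\end{proof}

\begin{remark}
For $B=0$ and $\lambda_k=1$ we may take $\theta=1/2$, and (B) becomes $\alpha<1/3$. This is the bound of Alvarez and Attouch \cite{AA}, here for an arbitrary sequence $\{\alpha_k\}\subset[0,\alpha]$. Taking $A=\partial g$ and $B=\nabla f$ covers the minimization of $f+g$, where $g$ is proper, convex and lower semicontinuous, and $f$ is convex with a $\frac1\beta$-Lipschitz gradient.
\end{remark}

\section{Conclusions}

Both convergence theorems of \cite{Cui} follow from the inequality (\ref{descent}). Its energy is nonnegative and asymptotic to $(1-\alpha)\|z^k-z^*\|^2$, so no separate lower bound and no lemma on second-order recurrences are needed. Under (A) or (B), boundedness of the iterates is a conclusion, and the parameters may vary freely within their bounds.

\begin{thebibliography}{99}

\bibitem{AA} F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, \emph{Set-Valued Anal.} 9 (2001), 3--11.

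\bibitem{AC} H. Attouch and A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, \emph{Math. Program.} 184 (2020), 243--287.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BCH} R. I. Bo\c{t}, E. R. Csetnek and C. Hendrich, Inertial Douglas-Rachford splitting for monotone inclusion problems, \emph{Appl. Math. Comput.} 256 (2015), 472--487.

\bibitem{CG} P. L. Combettes and L. E. Glaudin, Quasinonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods, \emph{SIAM J. Optim.} 27 (2017), 2356--2380; arXiv:1704.03563.

\bibitem{CP} D. Cortild and J. Peypouquet, Krasnoselskii-Mann iterations: inertia, perturbations and approximation, \emph{J. Optim. Theory Appl.} (2025), doi:10.1007/s10957-024-02600-5; arXiv:2401.16870.

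\bibitem{Cui} F. Cui, Y. Yang, Y. Tang and C. Zhu, Convergence analysis of an inexact inertial Krasnoselskii-Mann algorithm with applications, arXiv:1908.11029 (2019).

\bibitem{Dong} Y. Dong, New inertial factors of the Krasnosel'ski\u{\i}-Mann iteration, \emph{Set-Valued Var. Anal.} 29 (2021), 145--161.

\bibitem{Mainge} P.-E. Maing\'e, Convergence theorems for inertial KM-type algorithms, \emph{J. Comput. Appl. Math.} 219 (2008), 223--236.

\bibitem{MFP} J. J. Maul\'en, I. Fierro and J. Peypouquet, Inertial Krasnoselskii-Mann iterations, arXiv:2210.03791 (2022).

\bibitem{MRV} J. J. Maul\'en, F. Rold\'an and C. Vega, Relaxed and inertial nonlinear forward-backward algorithm, arXiv:2507.18856 (2025).

\bibitem{Opial} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, \emph{Bull. Amer. Math. Soc.} 73 (1967), 591--597.

\end{thebibliography}

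\end{document}
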